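\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UE}{\overline{\mathbb{E}}}
\newcommand{\LE}{\underline{\mathbb{E}}}
\newcommand{\ind}{\mathrm{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Chernoff-Stein Exponent of Sequential Adversarial Hypothesis Testing with Limited Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Chernoff-Stein exponent of sequential adversarial hypothesis testing for detectors that are deterministic or hold a uniform seed of fixed finite size. The hypotheses are disjoint, closed, convex sets of distributions with a common finite support, and an adversary who sees the past picks the law of each observation. Against every adversary, the expected number of observations must be at most $n$ and the type-I error at most $\epsilon\in(0,1)$. The optimal type-II exponent is $D_0/(1-F(\epsilon))$. Here $D_0$ is the least relative entropy from the null set to the alternative, and $F$ measures how well a coin of bias $\epsilon$ can be extracted under the null. If the adversary has no feedback, the exponent is $D_0/(1-\epsilon)$. For deterministic detectors, the two differ exactly when the null set has non-empty interior. For a binary alphabet and a null set with more than one point, the exponent is continuous and strictly increasing in $\epsilon$, yet has derivative zero almost everywhere. We also find the region of error exponents for tests that may abstain.
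\end{abstract}

\section{Introduction}
Suppose that $n$ independent and identically distributed (i.i.d.) samples come from $p$ (hypothesis $H_0$) or from $q$ (hypothesis $H_1$). By the Chernoff-Stein lemma \cite[Theorem 11.8.3]{cover}, the best type-II error exponent at type-I error $\epsilon$ is $D(p\|q)$, and it does not improve as $\epsilon$ grows. This changes if only the expected number of samples is limited to $n$. The detector can then give up at once with probability nearly $\epsilon$, and spend the saved samples on a longer sequential probability ratio test (SPRT) \cite{wald}. The exponent becomes $D(p\|q)/(1-\epsilon)$. The device is well known. Polyanskiy, Poor and Verd\'u \cite{ppv} use it for variable-length feedback codes, and Salehkalaibar and Wigger \cite{sw} for distributed hypothesis testing.

In adversarial hypothesis testing, $p$ and $q$ are replaced by convex sets $\sP$ and $\sQ$, and an adversary selects the law of each sample from the true set. Fu and Shen \cite{fu} treat an adversary without feedback. Brand\~ao, Harrow, Lee and Peres \cite{bhlp} let the adversary see the past samples, and prove that the fixed length Chernoff-Stein exponent is $D_0=\min_{p\in\sP,q\in\sQ}D(p\|q)$. The work closest to ours is by Modak, Bakshi, Dey and Prabhakaran \cite{mbdp}. They study deterministic sequential tests whose two errors both vanish, and show that an SPRT with two likelihood ratios attains $D_0$ together with $D_1=\min_{p\in\sP,q\in\sQ}D(q\|p)$. In these results an i.i.d.\ strategy suffices for the converse, so feedback has no effect on the exponents. Managoli and Prabhakaran \cite{mp} have since considered detectors with finite memory. Randomness is known to matter in testing adversarial channels \cite{msbdp}, where it hides the channel inputs from the adversary.

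A source controlled by such an adversary is known in computer science as a generalized Santha-Vazirani source. Santha and Vazirani \cite{sv} showed that no deterministic procedure turns adversarially biased bits into a nearly fair bit. Beigi, Etesami and Gohari \cite{beg} proved that, for distributions of full support, extraction is possible exactly when their convex hull is not full dimensional. For the symmetric binary source they also found the exact tradeoff between the largest and smallest probabilities of an event. Beigi, Bogdanov, Etesami and Guo \cite{bbeg} classified sources without the support assumption.

\subsection{Our work}
We ask how much a sequential detector gains from a fixed type-I error $\epsilon$ in the model of \cite{mbdp}. The alphabet is finite and all distributions have the same support. The detector holds a private seed, uniform on $m$ values, where $m$ does not grow with $n$. The tests of \cite{mbdp} have $m=1$.

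To give up with probability $\epsilon$, such a detector must in general make its coin from the observations. One adversary biases this coin upward to cause errors, and another biases it downward to cause delay. Let $F_m(\epsilon)$ be the supremum of the probabilities of heads that can be guaranteed when no adversary can push that probability above $\epsilon$. We show that the exponent is exactly $D_0/(1-F_m(\epsilon))$, whereas without feedback it is $D_0/(1-\epsilon)$. The first is smaller precisely when $\sP$ has non-empty interior and $m\epsilon$ is not an integer. So feedback can change a first-order exponent, and the closest pairs of $\sP$ and $\sQ$ no longer determine the answer. For $m=1$ and $\sP$ with non-empty interior, we obtain the order of growth at both ends of $(0,1)$ from a single-letter constant. For binary alphabets and $|\sP|>1$, we prove that the exponent is a singular function of $\epsilon$.

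The converse does not follow from the impossibility of extraction. The detector may spread its coin over the whole run. An adversary who attacks the coin at every step moves away from the closest pair, and so hands over extra information at a positive rate. Our main lemma shows that nearly the full bias can be imposed while staying close to any prescribed distribution, except at a bounded number of steps.

\subsection{Notation}
Logarithms are natural. We write $X^t=(X_1,\dots,X_t)$, $a\wedge b=\min(a,b)$, and $\ind_G$ for the indicator of $G$. For $v:\sX\to\mathbb{R}$, let $\EE_p[v]=\sum_x p(x)v(x)$ and $\osc(v)=\max v-\min v$. Interiors are relative to the probability simplex. We put $\Lambda_m=\{0,\frac1m,\dots,1\}$.

\section{Problem Setup}\label{sec:setup}
Let $\sP,\sQ$ be non-empty sets of distributions on a finite alphabet $\sX$. We keep the assumptions of \cite{mbdp}:\\
(A1) The sets are closed, convex and disjoint.\\
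(A2) All their members have the same support.\\
After discarding unused letters, $\mu:=\min\{p(x):p\in\sP\cup\sQ,\ x\in\sX\}$ is positive, and every $p(x)$ lies in $[\mu,1-\mu]$. Put $c:=\log(1/\mu)$.

A strategy $\sA$ of the adversary consists of maps $\hat p_t:\sX^{t-1}\to\sP$ and $\hat q_t:\sX^{t-1}\to\sQ$, $t\ge1$. Given $X^{t-1}$, the observation $X_t$ has law $\hat p_t(X^{t-1})$ under $H_0$ and $\hat q_t(X^{t-1})$ under $H_1$. The resulting measures are $\PP$ and $\QQ$. Conditioned on any history, the rest of a strategy is again a strategy.

The detector has a seed $J$, uniform on $\{1,\dots,m\}$ and independent of the observations. A test consists of a stopping time $\tau$ for the filtration $\sigma(J,X^t)$, $t\ge0$, and a decision $Z\in\{0,1\}$ determined by $(J,X^\tau)$. Let $\beta_{n,m}(\epsilon)$ be the infimum of $\sup_\sA\QQ(Z=0)$ over all tests with
\begin{equation}\label{eq:constraints}
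\sup_\sA\PP(Z=1)\le\epsilon,\qquad \sup_\sA\EE_\PP[\tau]\le n,\qquad \sup_\sA\EE_\QQ[\tau]\le n.
\end{equation}
We want to find the sequential Chernoff-Stein exponent
\[
\sE_m(\epsilon):=\lim_{n\to\infty}-\frac1n\log\beta_{n,m}(\epsilon).
\]

\section{Results}\label{sec:results}
Fix pairs $(p_0^*,q_0^*)$ and $(p_1^*,q_1^*)$ in $\sP\times\sQ$ with
\[
D(p_0^*\|q_0^*)=D_0:=\min_{p\in\sP,q\in\sQ}D(p\|q),\qquad D(q_1^*\|p_1^*)=D_1:=\min_{p\in\sP,q\in\sQ}D(q\|p).
\]
For $g:\sX^k\to\mathbb{R}$, let $\UE[g]$ and $\LE[g]$ be the maximum and the minimum of $\EE_\PP[g(X^k)]$ over all strategies. For $k=1$ these are $\max_{p\in\sP}\EE_p[g]$ and $\min_{p\in\sP}\EE_p[g]$. For $u\ge0$, define
\begin{equation}\label{eq:F}
F_{m,k}(u):=\max\left\{\LE[g]\ :\ g:\sX^k\to\Lambda_m,\ \UE[g]\le u\right\},\qquad F_m(u):=\sup_kF_{m,k}(u).
\end{equation}
One should think of $g(x^k)$ as the fraction of seeds for which the coin shows heads. The function $F_{m,k}(u)$ is non-decreasing in $k$ and $u$. We call $F_m$ the \emph{extraction curve} of $\sP$. It does not depend on $\sQ$.

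\begin{theorem}\label{thm:main}
Under A1 and A2, for every $m\ge1$ and $\epsilon\in(0,1)$, the limit $\sE_m(\epsilon)$ exists and
\[
\sE_m(\epsilon)=\frac{D_0}{1-F_m(\epsilon)}.
\]
\end{theorem}

To describe $F_m$, we use two single-letter constants:
\begin{align*}
w&:=\min\left\{\frac{\UE[v]-\LE[v]}{\osc(v)}\ :\ v:\sX\to\mathbb{R}\text{ non-constant}\right\},\\
\gamma&:=\inf\left\{s\ge1\ :\ \LE[v^s]\ge(\UE[v])^s\text{ for some non-constant }v:\sX\to[0,\infty)\right\}.
\end{align*}
The first minimum is attained, since we may normalize $\min v=0$ and $\max v=1$. We have $w\le1$. As $\sP$ is convex, $w>0$ exactly when $\sP$ has non-empty interior.

\begin{theorem}\label{thm:curve}
Under A1 and A2, $F_m$ is continuous and strictly increasing on $[0,1]$. The following hold for $u\in(0,1)$.
\begin{enumerate}
\item[(i)] If $w=0$, then $F_m(u)=u$.
\item[(ii)] If $w>0$, then $\lfloor mu\rfloor/m\le F_m(u)\le u-w\dist(u,\Lambda_m)$. Moreover, there is $C=C(\mu,w)$ such that
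\[
F_{m,k}(u)\le F_m(u)\le F_{m,k}(u+\zeta)+3\zeta\qquad\text{for }0<\zeta\le\tfrac12,\ k\ge\zeta^{-C}.
\]
\item[(iii)] If $w>0$, then $1<\gamma<\infty$, and
\[
\tfrac12(\mu u)^\gamma\le F_1(u)\le u^\gamma,\qquad (1-u)^{1/\gamma}\le1-F_1(u)\le\tfrac2\mu(1-u)^{1/\gamma}.
\]
\end{enumerate}
\end{theorem}

Thus, when $w>0$, a deterministic detector has $\sE_1(\epsilon)-D_0=\Theta(\epsilon^\gamma)$ as $\epsilon\to0$, and $\sE_1(\epsilon)=\Theta((1-\epsilon)^{-1/\gamma})$ as $\epsilon\to1$. As $m\to\infty$, the exponent tends to $D_0/(1-\epsilon)$. For $m=1$ and $u=\frac12$, the dichotomy between $w=0$ and $w>0$ is the extraction criterion of \cite{beg}.

\begin{theorem}\label{thm:binary}
Assume A1 and A2, with $\sX=\{0,1\}$ and $|\sP|>1$, and let $m\ge1$.
\begin{enumerate}
\item[(i)] The exponent $\sE_m$ is continuous and strictly increasing on $(0,1)$, and $\sE_m'(\epsilon)=0$ for almost every $\epsilon$.
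\item[(ii)] Let $\sP=\{\mathrm{Bern}(p):a\le p\le b\}$ with $0<a<b$ and $a+b=1$. Then $F_m(u)=h(mu)/m$ on $[0,1]$, where $h$ is the continuous function on $[0,\infty)$ with
\begin{equation}\label{eq:h}
h(bu)=a\,h(u),\quad h(b+au)=a+b\,h(u)\quad(0\le u\le1),\qquad h(u+1)=h(u)+1\quad(u\ge0).
\end{equation}
\end{enumerate}
\end{theorem}

For example, let $a=\frac13$ and $b=\frac23$. Then $h((2/3)^k)=3^{-k}$, so $\gamma=\log3/\log\frac32\approx2.71$. Since $\frac47=b(b+a\cdot\frac47)$, we also get $h(\frac47)=\frac17$. Hence $\sE_1(\frac47)=\frac76D_0$, which is half of $D_0/(1-\frac47)$. For $m=1$, the curve in (ii) is the one found in \cite[Appendix A]{beg}, where it is traced to \cite{sv}. Appendix~\ref{app:closed} gives a short proof for all $m$.

Two variations follow the proofs. Section~\ref{sec:nofeedback} removes the feedback. Section~\ref{sec:abstain} lets the test abstain and asks both errors to decay exponentially.

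\section{Key Lemmas}
We begin with the test of \cite{mbdp}. Let
\[
S_{0,t}:=\sum_{i=1}^t\log\frac{p_0^*(X_i)}{q_0^*(X_i)},\qquad S_{1,t}:=\sum_{i=1}^t\log\frac{q_1^*(X_i)}{p_1^*(X_i)}.
\]
For $\theta_0,\theta_1>0$, the test $\mathrm{SPRT}(\theta_0,\theta_1)$ stops as soon as $S_{0,t}\ge\theta_0$ or $S_{1,t}\ge\theta_1$. It outputs $1$ if the second inequality holds, and $0$ otherwise.

\begin{lemma}[\cite{mbdp}]\label{lem:sprt}
Against every strategy, $\mathrm{SPRT}(\theta_0,\theta_1)$ satisfies
\[
\QQ(Z=0)\le e^{-\theta_0},\quad \PP(Z=1)\le e^{-\theta_1},\quad \EE_\PP[\tau]\le\frac{\theta_0+c}{D_0},\quad \EE_\QQ[\tau]\le\frac{\theta_1+c}{D_1}.
\]
\end{lemma}
\begin{proof}
The first-order conditions at $(p_0^*,q_0^*)$ read $\EE_q[p_0^*/q_0^*]\le1$ for $q\in\sQ$ and $\EE_p[\log(p_0^*/q_0^*)]\ge D_0$ for $p\in\sP$. By the first, $e^{S_{0,t}}$ is a supermartingale under $\QQ$, and Ville's inequality bounds $\QQ(Z=0)$. By the second, $D_0\,\EE_\PP[\tau\wedge t]\le\EE_\PP[S_{0,\tau\wedge t}]\le\theta_0+c$ for all $t$. The other two bounds are symmetric.
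\end{proof}

For $v:\sX\to\mathbb{R}$ we abbreviate $\bar v:=\UE[v]$. Consider the inequality
\begin{equation}\label{eq:bellman}
\LE[\psi\circ v]\le\psi(\bar v)\qquad\text{for all }v:\sX\to[0,1].
\end{equation}
We call $\psi:[0,1]\to\mathbb{R}$ a \emph{barrier} if it is non-decreasing, satisfies \eqref{eq:bellman}, and has $\psi(u)\ge u$ for $u\in\Lambda_m$. Bounding extractors by such functions is the method of \cite[Theorem 6]{beg}.

\begin{lemma}\label{lem:basic}
The extraction curve has the following properties.
\begin{enumerate}
\item[(a)] $\LE[F_{m,k}\circ v]\le F_{m,k+1}(\bar v)$ for all $v:\sX\to[0,\infty)$.
\item[(b)] On $[0,1]$, $F_m$ is the least barrier.
\item[(c)] $F_m(u)\le u$, and $F_m$ is continuous and strictly increasing on $[0,1]$.
\item[(d)] If $T$ is $w$-Lipschitz, then $\psi(u)=u+T(u)$ is non-decreasing and satisfies \eqref{eq:bellman}.
\end{enumerate}
\end{lemma}
\begin{proof}
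For $g$ on $\sX^{k+1}$, write $g_x=g(x,\cdot)$. Conditioning on $X_1$ gives
\begin{equation}\label{eq:dp}
\UE[g]=\UE\big[x\mapsto\UE[g_x]\big],\qquad \LE[g]=\LE\big[x\mapsto\LE[g_x]\big].
\end{equation}

(a) Let $g_x$ attain $F_{m,k}(v(x))$ and apply \eqref{eq:dp}.

(b) Letting $k\to\infty$ in (a) gives \eqref{eq:bellman}, and constant functions $g$ give $F_m(u)\ge u$ on $\Lambda_m$. If $\psi$ is any barrier, then $\LE[g]\le\psi(\UE[g])$ for all $g:\sX^k\to\Lambda_m$, by induction on $k$ using \eqref{eq:dp}. Hence $F_m\le\psi$.

(c) The bound holds because $\LE[g]\le\UE[g]$. Fix a letter $x_0$. Given $g$ on $\sX^k$, let $H$ be the event $X_{k+1}=\dots=X_{k+\ell}=x_0$. Its probability given $X^k$ lies in $[\mu^\ell,(1-\mu)^\ell]$. The functions $g\ind_{H^c}$ and $g+(1-g)\ind_H$ show, respectively, that
\begin{align*}
F_m\big((1-\mu^\ell)u\big)&\ge\big(1-(1-\mu)^\ell\big)F_m(u),\\
F_m\big(u+(1-\mu)^\ell\big)&\ge F_m(u)+\mu^\ell\big(1-F_m(u)\big).
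\end{align*}
By the first, $0\le F_m(u)-F_m(u')\le(1-\mu)^\ell$ whenever $1-\mu^\ell\le u'/u\le1$. This gives continuity for $u>0$, and $F_m(u)\le u$ gives it at $0$. The second gives strict monotonicity.

(d) Monotonicity holds because $w\le1$. Let $p$ attain $\LE[v]$. Then $\EE_p[v]\le\bar v-w\osc(v)$, while $T(v(x))\le T(\bar v)+w\osc(v)$ for every $x$.
\end{proof}

The next lemma is the main step. Its proof smooths the extraction curve by an inf-convolution, a standard tool for viscosity solutions \cite{cil}. We take it on a logarithmic scale, because Lemma~\ref{lem:basic}(a) is invariant under rescaling $v$. Treating large and small jumps of a value process separately is an idea from collective coin flipping \cite{ci}. Adversaries with few interventions were studied in \cite{lls}.

\begin{lemma}\label{lem:steer}
Suppose $w>0$, and fix $p^*\in\sP$ and $0<\zeta\le\frac12$. Put
\[
\ell:=\Big\lceil\frac1\mu\log\frac1\zeta\Big\rceil,\qquad B:=\mu^{-2\ell},\qquad \eta:=\frac{w\zeta^4}{B},\qquad N:=\Big\lceil\frac2{\mu\eta^2\zeta}\Big\rceil.
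\]
For every $k$ and every $g:\sX^k\to\Lambda_m$, there is a strategy such that
\begin{enumerate}
\item[(i)] $\EE_\PP[g(X^k)]\le F_{m,\ell+N}(\UE[g]+\zeta)+3\zeta$;
\item[(ii)] along every sequence, all but at most $N$ of the distributions $\hat p_t$ lie in $(1-\zeta)p^*+\zeta\sP$.
\end{enumerate}
\end{lemma}
Note that $N$ depends on neither $k$ nor $g$.
\begin{proof}
For $j\ge\ell$ and $u\in[\zeta,1]$, define
\begin{equation}\label{eq:Phi}
\Phi_j(u):=\zeta u+\inf_{s\in\mathbb{R}}\left\{F_{m,j}(e^{-s}u)+Bs^2\right\}.
\end{equation}
Since $F_{m,j}$ is non-decreasing, restricting to $s\ge0$ does not change the infimum. Taking $s=0$ gives
\begin{equation}\label{eq:Phiub}
0\le\Phi_j(u)\le F_{m,j}(u)+\zeta.
\end{equation}

\noindent\textbf{Claim 1}: If $\lambda\in\Lambda_m$ and $u\ge\lambda$, then $\Phi_j(u)\ge\lambda-\zeta$.\\
\textit{Proof}: If $s>\mu^\ell$, then $Bs^2>1$. If $s\le\mu^\ell$, then $e^{-s}u\ge(1-\mu^\ell)\lambda$. Let $H$ be the event $X_1=\dots=X_\ell=x_0$. The function $\lambda\ind_{H^c}$ is then feasible in \eqref{eq:F}, so $F_{m,j}(e^{-s}u)\ge\lambda(1-(1-\mu)^\ell)\ge\lambda-\zeta$.

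\smallskip
\noindent\textbf{Claim 2}: For every $v:\sX\to[\zeta,1]$, some $p\in\sP$ has $\EE_p[\Phi_j\circ v]\le\Phi_{j+1}(\bar v)$.\\
\textit{Proof}: Use the same $s$ in \eqref{eq:Phi} for all letters, and apply Lemma~\ref{lem:basic}(a) to $e^{-s}v$. Since $\EE_p[v]\le\bar v$ for all $p\in\sP$,
\[
\LE[\Phi_j\circ v]\le\zeta\bar v+F_{m,j+1}(e^{-s}\bar v)+Bs^2.
\]
Now take the infimum over $s$.

\smallskip
\noindent\textbf{Claim 3}: If also $\sigma:=\osc(v)\le\eta$, then some $p\in(1-\zeta)p^*+\zeta\sP$ has $\EE_p[\Phi_j\circ v]\le\Phi_j(\bar v)$.\\
\textit{Proof}: Let $p^-$ attain $\LE[v]$, and put $p=(1-\zeta)p^*+\zeta p^-$. Then $\EE_p[v]\le\bar v-\zeta w\sigma$. Let $r(x):=\log(v(x)/\bar v)$. We have $|r(x)|\le\sigma/\zeta$, and $\EE_p[r]\le0$ by Jensen's inequality. Fix $s\ge0$, and use $s+r(x)$ in the infimum defining $\Phi_j(v(x))$. The argument of $F_{m,j}$ is then the same for all letters, and
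\begin{align*}
\EE_p[\Phi_j\circ v]&\le\zeta\,\EE_p[v]+F_{m,j}(e^{-s}\bar v)+B\,\EE_p[(s+r)^2]\\
&\le\zeta\bar v+F_{m,j}(e^{-s}\bar v)+Bs^2+\Big(\frac{B\sigma^2}{\zeta^2}-\zeta^2w\sigma\Big).
\end{align*}
The last bracket is at most $0$ because $\sigma\le\eta$. Taking the infimum over $s\ge0$ proves the claim.

\smallskip
We now build the strategy. For $0\le t\le k$, let
\[
V_t:=\zeta+(1-\zeta)\,\UE[g(X^t,\cdot)].
\]
Then $V_0\le\UE[g]+\zeta$ and $V_k\ge g(X^k)$. Write $V_t=v_t(X_t)$, where $v_t:\sX\to[\zeta,1]$ is determined by $X^{t-1}$. By \eqref{eq:dp}, $\bar v_t=V_{t-1}$. Call step $t$ \emph{large} if $\osc(v_t)>\eta$, and let $L_t$ count the large steps among $1,\dots,t$. The adversary knows $L_t$ before choosing $\hat p_t$.

While $L_t\le N$, it takes $j=\ell+N-L_t$, and plays the distribution of Claim 2 at a large step and that of Claim 3 at any other step. If $L_t>N$ or $t>k$, it plays $p^*$. This gives (ii). By Claims 2 and 3 and the non-negativity of $\Phi_j$, the process
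\[
Y_t:=\begin{cases}\Phi_{\ell+N-L_t}(V_t)&\text{if }L_t\le N,\\0&\text{otherwise}\end{cases}
\]
is a supermartingale. By Claim 1, $g(X^k)\le Y_k+\zeta+\ind_{\{L_k>N\}}$. Using \eqref{eq:Phiub} for $Y_0$, we get
\begin{equation}\label{eq:almost}
\EE_\PP[g(X^k)]\le F_{m,\ell+N}(\UE[g]+\zeta)+2\zeta+\PP(L_k>N).
\end{equation}
It remains to count the large steps. We have $\EE_\PP[V_t|X^{t-1}]\le V_{t-1}\le1$. Every letter has probability at least $\mu$, so the conditional variance of $V_t$ is at least $\frac\mu2\osc(v_t)^2$. Therefore
\[
\EE_\PP\big[(1-V_t)^2\,\big|\,X^{t-1}\big]\ge(1-V_{t-1})^2+\frac\mu2\osc(v_t)^2.
\]
Summing over $t$ gives $\EE_\PP[L_k]\le2/(\mu\eta^2)\le\zeta N$. So $\PP(L_k>N)\le\zeta$, and \eqref{eq:almost} yields (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Proof of achievability of Theorem~\ref{thm:main}}\label{sec:ach}
Let $0<R<D_0/(1-F_m(\epsilon))$. As $F_m$ is continuous, there are $k$ and $g:\sX^k\to\Lambda_m$ with
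\begin{equation}\label{eq:choice}
\UE[g]<\epsilon,\qquad R\,(1-\LE[g])<D_0.
\end{equation}
The test reads $X^k$. If $J\le m\,g(X^k)$, it stops with $Z=1$. Otherwise it runs $\mathrm{SPRT}(nR,\sqrt n)$ on the subsequent observations. We apply Lemma~\ref{lem:sprt} conditionally on $(J,X^k)$. For every strategy,
\begin{align*}
\PP(Z=1)&\le\UE[g]+e^{-\sqrt n},&\EE_\PP[\tau]&\le k+(1-\LE[g])\frac{nR+c}{D_0},\\
\QQ(Z=0)&\le e^{-nR},&\EE_\QQ[\tau]&\le k+\frac{\sqrt n+c}{D_1}.
\end{align*}
By \eqref{eq:choice}, the constraints \eqref{eq:constraints} hold for all large $n$. Hence $\liminf_n-\frac1n\log\beta_{n,m}(\epsilon)\ge R$.

\subsection{Proof of converse of Theorem~\ref{thm:main}}\label{sec:conv}
Consider a test with $\sup_\sA\PP(Z\ne0)\le\epsilon$ and $\sup_\sA\EE_\PP[\tau]\le n$. Under $H_1$, let the observations be i.i.d.\ $q_0^*$, and put $\beta:=\QQ(Z=0)$. Let $G:=\{\tau\le k,\ Z=0\}$. For any strategy under $H_0$,
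\begin{equation}\label{eq:dpi}
\PP(G)\log\frac1\beta-\log2\overset{(a)}{\le}D\big(\mathrm{Bern}(\PP(G))\,\|\,\mathrm{Bern}(\QQ(G))\big)\overset{(b)}{\le}\EE_\PP\Big[\sum_{t=1}^{\tau\wedge k}D\big(\hat p_t(X^{t-1})\|q_0^*\big)\Big].
\end{equation}
Here $(a)$ uses $\QQ(G)\le\beta$, and $(b)$ is data processing from $(J,X^{\tau\wedge k})$ followed by the chain rule. Taking $\hat p_t\equiv p_0^*$ and $k\to\infty$ gives
\begin{equation}\label{eq:iid}
(1-\epsilon)\log\frac1\beta\le nD_0+\log2.
\end{equation}
If $w=0$, this is the required bound, by Theorem~\ref{thm:curve}(i). The proof of that theorem does not use Theorem~\ref{thm:main}.

Now let $w>0$. Take $\zeta\in(0,\frac12]$ so small that $F_m(\epsilon+2\zeta)+3\zeta<1$, and let $k=\lceil n/\zeta\rceil$. Let $g(x^k)\in\Lambda_m$ be the fraction of seeds for which $G$ fails on $x^k$. By Markov's inequality, every strategy has
\[
\EE_\PP[g(X^k)]\le\PP(Z\ne0)+\PP(\tau>k)\le\epsilon+\zeta.
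\]
Use the strategy of Lemma~\ref{lem:steer} for this $g$ and $p^*=p_0^*$. By part (i) of the lemma, $\PP(G)\ge1-F_m(\epsilon+2\zeta)-3\zeta$. Each divergence in the sum in \eqref{eq:dpi} is at most $c$. By part (ii) and convexity, all but $N$ of them are at most $D_0+\zeta c$. Hence
\[
\big(1-F_m(\epsilon+2\zeta)-3\zeta\big)\log\frac1\beta\le n(D_0+\zeta c)+Nc+\log2.
\]
Since $N$ depends on neither $n$ nor the test,
\[
\limsup_{n\to\infty}-\frac1n\log\beta_{n,m}(\epsilon)\le\frac{D_0+\zeta c}{1-F_m(\epsilon+2\zeta)-3\zeta}.
\]
Letting $\zeta\to0$ and using the continuity of $F_m$ finishes the proof.

\section{Proof of Theorem~\ref{thm:curve}}
Continuity and strict monotonicity were shown in Lemma~\ref{lem:basic}(c). We use the following fact twice. Suppose a stopping time $T$ is forced by any run of $j$ copies of a fixed letter. Then $\PP(T>k)\le(1-\mu^j)^{\lfloor k/j\rfloor}$, which tends to $0$ uniformly over strategies.

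\textit{Proof of (i)}: We use the martingale extractor of \cite{beg}. Since $w=0$, some non-constant $f:\sX\to[-1,1]$ has mean zero under all $p\in\sP$. It is positive at some letter. Let $0<\delta<u\wedge(1-u)$ and $M_t:=u+\delta\sum_{i\le t}f(X_i)$. Let $T$ be the exit time of $M_t$ from $(\delta,1-\delta)$, and $G:=\{M_{T\wedge k}\ge1-\delta\}$. Under every strategy, $M_{T\wedge k}$ lies in $[0,1]$ and has mean $u$. So
\[
(1-\delta)\PP(G)\le u\le\PP(G)+\delta+\PP(T>k).
\]
Letting $k\to\infty$ gives $F_m(u/(1-\delta))\ge u-\delta$. Now let $\delta\to0$ and use Lemma~\ref{lem:basic}(c).

\textit{Proof of (ii)}: A constant $g$ gives the lower bound. By Lemma~\ref{lem:basic}(d), $u-w\dist(u,\Lambda_m)$ is a barrier, which gives the upper bound. Lemma~\ref{lem:steer}(i) implies $F_m(u)\le F_{m,\ell+N}(u+\zeta)+3\zeta$, and $\ell+N\le\zeta^{-C}$ for a suitable $C(\mu,w)$.

\textit{Proof of (iii)}: We first show that the infimum defining $\gamma$ is attained. The indicator of a letter is feasible for some $s_0<\infty$. Normalize $\max v=1$ and put $\sigma=\osc(v)$. If $\sigma\le\frac12$ and $1\le s\le s_0$, Taylor's theorem at $\bar v$, under the distribution attaining $\LE[v]$, gives
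\[
\LE[v^s]\le\bar v^{\,s}-2^{1-s_0}w\sigma+C'\sigma^2,
\]
where $C'$ depends only on $s_0$. So $\sigma$ is bounded away from $0$ on the feasible pairs $(s,v)$ with $s\le s_0$, and these pairs form a compact set. The value $s=1$ is infeasible because $w>0$. Hence $\gamma$ is attained and exceeds $1$.

For $1\le s<\gamma$, the function $u^s$ satisfies \eqref{eq:bellman}. By continuity so does $u^\gamma$, which is therefore a barrier for $m=1$. Thus $F_1(u)\le u^\gamma$.

Next, take a non-constant $v\ge0$ with $\bar v=1$ and $\LE[v^\gamma]\ge1$. Then $1<\max v\le1/\mu$. Under every strategy, $W_t:=\prod_{i\le t}v(X_i)$ is a supermartingale and $W_t^\gamma$ is a submartingale. Let $T$ be the exit time of $W_t$ from $(\frac12,\frac1u)$, and $G:=\{W_{T\wedge k}\ge1/u\}$. Then $\PP(G)\le u$, and
\[
1\le\EE_\PP[W_{T\wedge k}^\gamma]\le(\mu u)^{-\gamma}\PP(G)+2^{-\gamma}+u^{-\gamma}\PP(T>k).
\]
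Letting $k\to\infty$ gives $F_1(u)\ge\frac12(\mu u)^\gamma$.

The remaining bounds follow by taking complements. If an indicator $g$ has $\UE[g]\le u$, then
\[
1-u\le\LE[1-g]\le(\UE[1-g])^\gamma=(1-\LE[g])^\gamma.
\]
So $1-F_1(u)\ge(1-u)^{1/\gamma}$. Finally, let $y=\frac2\mu(1-u)^{1/\gamma}$. We may assume $y<1$. Then $F_1(y)>1-u$, so some indicator $g$ has $\UE[g]\le y$ and $\LE[g]\ge1-u$. The function $1-g$ shows that $F_1(u)\ge1-y$.

\section{Proof of Theorem~\ref{thm:binary}}
We prove (i) here and (ii) in Appendix~\ref{app:closed}. The assumptions give $w>0$. Write $F=F_m$. By Theorems~\ref{thm:main} and~\ref{thm:curve}, it suffices to show that $F'=0$ almost everywhere.

Call $z\in[0,1]\setminus\Lambda_m$ \emph{$\rho$-regular}, where $\rho>0$, if there is $s>0$ such that
\begin{equation}\label{eq:regular}
F(u)\le F(z)+s\Big(u-z+\frac w2|u-z|\Big)\qquad\text{for all }u\in I:=[z-\rho,z+\rho]\cap[0,1].
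\end{equation}
If $z\notin\Lambda_m$ and $0<F'(z)<\infty$, then $z$ is $\rho$-regular for some $\rho$. A monotone function has a finite derivative almost everywhere. So it is enough to show that there are only countably many regular points.

\smallskip
\noindent\textbf{Claim 4}: If $z$ is $\rho$-regular, there is $v:\sX\to[0,1]$ with $\bar v=z$, $\LE[F\circ v]=F(z)$ and $\max_x|v(x)-z|\ge\rho$.\\
\textit{Proof}: We lower $F$ near $z$, as in Perron's method \cite{cil}. For $\delta>0$, let
\[
\chi(u):=F(z)-\delta+s\,(u-z+w|u-z|).
\]
By Lemma~\ref{lem:basic}(d), $\chi$ is non-decreasing and satisfies \eqref{eq:bellman}. Let $\psi=F\wedge\chi$ on $I$ and $\psi=F$ elsewhere. By \eqref{eq:regular}, $\psi(u)<F(u)$ only if $|u-z|<2\delta/(sw)$. So, for small $\delta$, $\psi$ agrees with $F$ on $\Lambda_m$ and at the ends of $I$, and it is non-decreasing. But $\psi(z)<F(z)$, so $\psi$ is not a barrier. Hence some $v_\delta$ violates \eqref{eq:bellman}, and
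\begin{equation}\label{eq:violate}
\psi(\bar v_\delta)<\LE[\psi\circ v_\delta]\le\LE[F\circ v_\delta]\le F(\bar v_\delta).
\end{equation}
It follows that $\psi(\bar v_\delta)=\chi(\bar v_\delta)$ and $|\bar v_\delta-z|<2\delta/(sw)$. Some value of $v_\delta$ lies outside $I$, since otherwise $\LE[\psi\circ v_\delta]\le\LE[\chi\circ v_\delta]\le\chi(\bar v_\delta)$. As $\delta\to0$, both ends of \eqref{eq:violate} tend to $F(z)$. Since $F$ is continuous, any limit point $v$ of $v_\delta$ has the three properties.

\smallskip
\noindent\textbf{Claim 5}: Let $\rho':=\rho/(1-\mu)$. Then $\rho'\le1$, and each value of this $v$ lies in $\Lambda_m$ or is $\rho'$-regular.\\
\textit{Proof}: Let $v_+>v_-$ be the two values. Let $\alpha$ and $\alpha'$ be the largest and smallest probabilities, over $\sP$, of the letter with value $v_+$. Then
\[
z=\alpha v_++(1-\alpha)v_-,\qquad F(z)=\alpha'F(v_+)+(1-\alpha')F(v_-).
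\]
Both $\alpha$ and $1-\alpha$ are at most $1-\mu$, so $1\ge v_+-v_-\ge\rho'$. Replace $v_+$ by $v_++d\in[0,1]$ with $|d|\le\rho'$. The order of the two values is preserved, so the same distributions are extremal. Also $|\alpha d|\le\rho$. By \eqref{eq:bellman} and \eqref{eq:regular},
\[
\alpha'F(v_++d)+(1-\alpha')F(v_-)\le F(z+\alpha d)\le F(z)+s\alpha\Big(d+\frac w2|d|\Big).
\]
Subtracting the expression for $F(z)$ gives \eqref{eq:regular} at $v_+$, with radius $\rho'$ and slope $s\alpha/\alpha'$. The same argument works at $v_-$, with slope $s(1-\alpha)/(1-\alpha')$.

\smallskip
By Claim 5, no point is $\rho$-regular with $\rho>1-\mu$. Induction on $k$, using both claims and \eqref{eq:dp}, now shows that every $\rho$-regular point with $\rho>(1-\mu)^{k+1}$ equals $\UE[g]$ for some $g:\sX^k\to\Lambda_m$. There are countably many such functions $g$. This proves (i).

\section{Adversary without feedback}\label{sec:nofeedback}
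Suppose that the maps $\hat p_t$ and $\hat q_t$ must be constant, although they may vary with $t$. Define $\tilde\sE_m(\epsilon)$ as in Section~\ref{sec:setup}, with every supremum restricted to these strategies. Allowing mixtures of them would not change the suprema.

\begin{theorem}\label{thm:nofeedback}
Under A1 and A2, $\tilde\sE_m(\epsilon)=D_0/(1-\epsilon)$ for all $m\ge1$ and $\epsilon\in(0,1)$. Consequently, $\sE_m(\epsilon)<\tilde\sE_m(\epsilon)$ if and only if $\sP$ has non-empty interior and $m\epsilon$ is not an integer.
\end{theorem}

\subsection{Proof of achievability of Theorem~\ref{thm:nofeedback}}
Fix integers $j,M$ with $0<j/M<\epsilon$, and a letter $x_0$. Let $K$ count the occurrences of $x_0$ in $X^k$. The observations are independent, so for each $M$-th root of unity $\omega\ne1$,
\[
\big|\EE_\PP[\omega^K]\big|^2=\prod_{t=1}^k\big|1-\hat p_t(x_0)+\hat p_t(x_0)\,\omega\big|^2\le\Big(1-2\mu(1-\mu)\big(1-\cos\tfrac{2\pi}M\big)\Big)^k.
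\]
Let $g$ indicate that $K\bmod M\in\{0,\dots,j-1\}$. By Fourier inversion, $\EE_\PP[g]\to j/M$ as $k\to\infty$, uniformly over the allowed strategies. With this $g$ and a large fixed $k$, the test of Section~\ref{sec:ach} achieves any $R<D_0/(1-j/M)$. Now let $j/M$ increase to $\epsilon$.

\subsection{Proof of converse of Theorem~\ref{thm:nofeedback}}
Inequality \eqref{eq:iid} uses only i.i.d.\ strategies, so it applies here. The second statement of the theorem follows from Theorems~\ref{thm:main} and~\ref{thm:curve}.

\section{Tests that may abstain}\label{sec:abstain}
The extraction curve also appears when both errors decay exponentially, provided the test may return no verdict. Let $Z\in\{0,1,?\}$, and require for every strategy that
\[
\PP(Z\ne0)\le\epsilon,\qquad\QQ(Z\ne1)\le\epsilon,\qquad\EE_\PP[\tau]\le n,\qquad\EE_\QQ[\tau]\le n.
\]
Call $(E_0,E_1)\in[0,\infty)^2$ \emph{achievable} if some sequence of tests meets these constraints for all large $n$ and has
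\[
\liminf_{n\to\infty}-\frac1n\log\sup_\sA\PP(Z=1)\ge E_0,\qquad\liminf_{n\to\infty}-\frac1n\log\sup_\sA\QQ(Z=0)\ge E_1.
\]
Write $F_m^\sP$ and $F_m^\sQ$ for the extraction curves of the two sets.

\begin{theorem}\label{thm:abstain}
Under A1 and A2, for $m\ge1$ and $\epsilon\in(0,1)$, the achievable pairs have closure
\[
\Big[0,\frac{D_1}{1-F_m^\sQ(\epsilon)}\Big]\times\Big[0,\frac{D_0}{1-F_m^\sP(\epsilon)}\Big].
\]
\end{theorem}
As $\epsilon\to0$, the corner tends to the point $(D_1,D_0)$ of \cite{mbdp}.

\subsection{Proof of achievability of Theorem~\ref{thm:abstain}}
Take $(E_0,E_1)$ in the interior of the rectangle. Choose $g_0$ as in \eqref{eq:choice} with $R=E_1$. Choose $g_1$ in the same way for $\sQ$, $D_1$ and $E_0$. We may assume that both are defined on $\sX^k$.

The test first runs $\mathrm{SPRT}(\sqrt n,\sqrt n)$ and obtains a guess $i\in\{0,1\}$. It evaluates $g_i$ on the next $k$ observations, and abstains if $J\le m\,g_i$. Otherwise it runs $\mathrm{SPRT}(nE_1,nE_0)$ on fresh observations and outputs that decision. Applying Lemma~\ref{lem:sprt} to the first and last stages, we get $\PP(Z=1)\le e^{-nE_0}$ and
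\begin{align*}
\PP(Z\ne0)&\le e^{-\sqrt n}+\UE[g_0]+e^{-nE_0},\\
\EE_\PP[\tau]&\le\frac{\sqrt n+c}{D_0}+k+\big(1-\LE[g_0]+e^{-\sqrt n}\big)\frac{nE_1+c}{D_0}.
\end{align*}
For large $n$, these are at most $\epsilon$ and $n$ respectively. The bounds under $H_1$ are symmetric.

\subsection{Proof of converse of Theorem~\ref{thm:abstain}}
Section~\ref{sec:conv} uses only the constraints on $\PP(Z\ne0)$ and $\EE_\PP[\tau]$. It therefore gives $E_1\le D_0/(1-F_m^\sP(\epsilon))$. Exchanging the hypotheses gives the bound on $E_0$.

\section{Discussion}
At a fixed type-I error, the closest pair determines the information gained per observation, and the shape of the whole null set determines how many observations can be saved. For general $\sP$ we characterize $F_m$ as the least barrier and approximate it by finite optimizations, but we have no single-letter formula for it. Our proof of singularity uses the binary alphabet only in Claim 5. We do not know whether $F_m$ is singular for every $\sP$ with non-empty interior on a larger alphabet.

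\appendices
\section{The symmetric binary source}\label{app:closed}
We prove Theorem~\ref{thm:binary}(ii). The case analysis is modelled on the proof that bold play is optimal \cite{ds}. The first two equations in \eqref{eq:h} define a contraction, in the supremum norm, on the continuous non-decreasing functions on $[0,1]$ that fix $0$ and $1$. So $h$ exists and is non-decreasing. If $v$ takes the values $x\ge y$, then $\UE[v]=bx+ay$ and $\LE[v]=ax+by$.

\textit{Lower bound}: Apply \eqref{eq:bellman} to $F_1$ with the values $(u,0)$ and $(1,u)$. We get $F_1(bu)\ge aF_1(u)$ and $F_1(b+au)\ge a+bF_1(u)$. Hence $d:=\max_{[0,1]}(h-F_1)$ satisfies $0\le d\le bd$, and so $F_1\ge h$. For $u<1$ and $j=\lfloor mu\rfloor$, the functions $(j+g)/m$, with $g$ an indicator, give
\[
F_m(u)\ge\frac{j+F_1(mu-j)}m\ge\frac{h(mu)}m.
\]

\textit{Upper bound}: It suffices to show that $h(mu)/m$ is a barrier. This will follow from
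\begin{equation}\label{eq:hbell}
a\,h(x)+b\,h(y)\le h(bx+ay)\qquad\text{for }x\ge y\ge0.
\end{equation}
Over $0\le y\le x\le1$, define the non-negative numbers
\[
\Delta:=\max\{a\,h(x)+b\,h(y)-h(bx+ay)\},\qquad\Gamma:=\max\{h(x)+h(y)-h(x+y)\}.
\]
If $x+y\le1$, then
\[
a\,h(x+y)=h(bx+by)\ge h(bx+ay)\ge a\big(h(x)+h(y)\big)-\Delta.
\]
If $x+y>1$, then $b+a(x+y-1)\ge bx+ay$, and so
\[
b\,h(x+y-1)=h\big(b+a(x+y-1)\big)-a\ge a\big(h(x)-1\big)+b\,h(y)-\Delta\ge b\big(h(x)+h(y)-1\big)-\Delta.
\]
Together these give $\Gamma\le\Delta/a$.

Now consider the expression maximized in $\Delta$. By \eqref{eq:h}, it is at most $a\Delta$ if $x,y\le b$, and at most $b\Delta$ if $x,y\ge b$. Otherwise $x=b+ax'$ and $y=by'$ with $x',y'\in[0,1]$, and $bx+ay=b^2+ab(x'+y')$. This equals $b(b+a(x'+y'))$, and also $b+ab(x'+y'-1)$. Using the first form if $x'+y'\le1$ and the second otherwise, \eqref{eq:h} gives $h(bx+ay)=a^2+ab\,h(x'+y')$. The expression is then
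\[
ab\big(h(x')+h(y')-h(x'+y')\big)\le ab\,\Gamma\le b\Delta.
\]
Thus $\Delta\le b\Delta$, and $\Delta=\Gamma=0$. Since $h(u+1)=h(u)+1$, it follows that $h$ is superadditive on $[0,\infty)$.

Finally, write $x=i+x'$ and $y=j+y'$ with integers $i\ge j$ and $x',y'\in[0,1)$. If $i=j$, then \eqref{eq:hbell} follows from $\Delta=0$. If $i>j$, then $bx+ay=j+(b+ay')+bx'+(i-j-1)b$. Superadditivity gives
\[
h(bx+ay)\ge j+\big(a+b\,h(y')\big)+a\,h(x')+(i-j-1)a=a\,h(x)+b\,h(y).
\]
This proves \eqref{eq:hbell}.

\end{document}
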